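# Analytic Networks That Contract Tensors Stably at Every Scale Cannot Beat Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity measures how much a network amplifies small relative perturbations. It has been used to compare particular architectures. We ask for the best that any architecture can do on a given computation, and study this for every tensor contraction (einsum).

Let the contraction have $m$ operands and width $W$, where $W=n^{\mathrm{tw}+1}$ if all indices have range $n$ and the index graph has treewidth $\mathrm{tw}$. Consider a network of linear maps, multiplications and real-analytic activations that computes it, with arbitrary depth, wiring and weights. Suppose the network has $M$ multiplications, and that its sensitivity to noise in its nonlinear units is at most $S$ for Gaussian operands of every scale. We prove that $MS\ge W$. Pairwise contraction achieves $MS\le(m-1)^2W$.

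For polynomial networks of degree $D$, a second bound needs only one input scale and allows constant relative error, at the loss of a factor $(15D^2)^{2m}$. It determines how well stable networks of bounded degree can approximate permutation-invariant polynomials of a Gaussian weighted graph.

## 1. Introduction

An architecture is useful only if small errors inside it stay small at its output. Davis et al. (2021) captured this in one number, the *sensitivity*. They calculated it for feedforward, residual, gated and concatenated networks, and used the comparison to design the Catformer.

Such a comparison leaves the design question open: among all networks that perform a given computation, how small can the sensitivity be? Size must enter the answer, because averaging $r$ copies of every unit divides the sensitivity to noise in the units by $r$. The quantity to minimize is therefore size times sensitivity.

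We study this minimum for tensor contractions. They include deep linear networks, multilinear attention, subgraph counts and the partition functions of graphical models. The standard algorithm contracts the operands two at a time, at a cost exponential in treewidth. Cancellation can beat that cost, as it does for matrix products (Strassen, 1969) and cliques (Nešetřil & Poljak, 1985). We show that such savings are paid for in sensitivity.

- **Every contraction.** For analytic networks, with sensitivity maximized over the scales of the operands, the minimum of size times sensitivity lies between $W$ and $(m-1)^2W$ (Theorem 1). For deep linear networks we find it exactly.
- **Approximation at one scale.** For a fixed number of operands, the lower bound holds up to a constant for polynomial networks of bounded degree that merely correlate with the contraction on standard Gaussian inputs (Theorem 2).
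- **A hierarchy for graph functions.** Let $k\ge2$. On Gaussian graphs, polynomial networks of bounded degree, bounded sensitivity and size $O(n^k)$ can approximate the components of an invariant polynomial that have treewidth below $k$, and no others (Theorem 3). The networks need not have any symmetry.

The bounds use no complexity assumption. The main obstacle is that a general network can mix many contraction orders and cancel them against each other. We use a *haven*, the obstruction dual to a tree decomposition, to write the output as a signed sum over units in which every cheap contraction step has coefficient zero. Each remaining term is controlled by the response of the network to noise at that unit.

Appendix A discusses related work. Proofs are in Appendices B and C.

## 2. Background

### 2.1. A General Architecture

**Definition 1** (Network). A network is a finite sequence of scalar *units* $g_v$. Each unit is a *multiplication* $a_vb_v$ or an *activation* $\phi_v(a_v)$. Here $a_v,b_v$ are affine functions of the inputs and earlier units, and $\phi_v$ is real-analytic on an open interval containing the range of $a_v$. The output vector $\hat f$ is affine in the inputs and units. We write $M$ for the number of multiplications.

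Linear maps, skip connections and concatenations are free and exact. The definition covers GELU, tanh, gating, softmax, and layer normalization with a positive regularizer.

A network is *polynomial* if it has no activations. Its *degree* $D$ is the formal one: inputs have degree 1, affine maps take maxima, and multiplications add degrees.

### 2.2. Sensitivity

Let $h_v=\partial\hat f/\partial g_v$ be the vector computed by backpropagation. Multiplying unit $v$ by $1+\delta$ changes the output by $\delta F_v$ to first order, where $F_v=g_vh_v$ is the *response* of the unit.

**Definition 2** (Sensitivity). For an input distribution $p$,

$$\mathbb S_p=\frac{\sum_v\mathbb E_p\|F_v\|_2^2}{\mathbb E_p\|\hat f\|_2^2},$$

where the sum is over all units. We write $\mathbb S$ when $p$ is standard Gaussian.

This is the gradient characterization of Davis et al. (2021, Proposition 5), applied to a unit gain placed after each nonlinear operation. Independent relative errors of size $\delta$ produce a relative output error of $\delta\sqrt{\mathbb S_p}$, to first order.

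Unsubscripted norms and inner products are those of $L^2$ under the standard Gaussian, summed over output coordinates. The correlation of two maps is $\rho(f,g)=\langle f,g\rangle/(\|f\|\|g\|)$.

### 2.3. Tensor Contractions

Let $I$ be a finite set of indices, where $i\in I$ takes $n_i\ge2$ values. Put $n(B)=\prod_{i\in B}n_i$ for $B\subseteq I$.

Let $E=\{1,\dots,m\}$ with $m\ge2$. For $e\in E$, the *operand* $X_e$ is a tensor with index set $I_e$, and $I=\bigcup_{e\in E}I_e$. The output has index set $I_0\subseteq I$. An assignment $z$ of values to all indices selects an entry $X_e[z]$ of each operand and a coordinate $f[z]$ of the output.

**Definition 3** (Contraction and width). The contraction $f$ has, at an assignment $y$ to $I_0$, the value

$$\sum_{z:\ z|_{I_0}=y}\ \prod_{e\in E}X_e[z].$$

An index is *shared* if it lies in at least two of $I_0,\dots,I_m$. The *index graph* $G$ has the shared indices as vertices, and joins two of them if they lie in a common $I_e$, $0\le e\le m$. The *width* is

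$$W=\min_{\text{tree decompositions of }G}\ \ \max_{\text{bags }B}\ n(B).$$

Recall that a tree decomposition places bags of vertices on the nodes of a tree. Every edge must lie in a bag, and the bags containing any vertex must form a nonempty subtree. Every clique then lies in a bag. If all $n_i=n$, then $W=n^{\mathrm{tw}(G)+1}$.

## 3. Sensitivity of Tensor Contractions

### 3.1. Stability at Every Scale

Rescaling an operand only rescales the contraction, so it should not damage the relative accuracy of an implementation. Let $p_t$ give $X_e$ independent $\mathcal N(0,t_e^2)$ entries, independently over $e$, and define

$$\mathbb S^*=\sup_{t\in(0,1]^m}\mathbb S_{p_t}.$$

**Theorem 1** (Every scale). *Let $f$ be a contraction with $m$ operands and width $W$.*

1. *Suppose a network with $\mathbb S^*<\infty$ computes a nonzero map $\hat f$ that is linear in each operand. Then*
$$M\cdot\mathbb S^*\ \ge\ \rho(\hat f,f)^2\,W.$$
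*In particular, $M\cdot\mathbb S^*\ge W$ if $\hat f=f$.*
2. *Some polynomial network computes $f$ with $M\le(m-1)W$ and $\mathbb S^*=m-1$.*

The constant in the lower bound is 1 for every $m$, so the theorem also gives exponential bounds. Table 1 lists examples, which are derived in Appendix C.

| Contraction | Width $W$ |
|---|---|
| Linear network with $n\times n$ layers | $n^2$ |
| Product of $n\times n$ matrices | $n^3$ |
| Multilinear attention of degree $p$, with $T$ tokens and dimension $d$ | $Td\min(T,d^p)$ |
| Sum over $k$-cliques of a weighted $k$-partite graph with parts of size $n$, $k\ge3$ | $n^k$ |
| Binary partition function on a cubic expander with $m$ edges | $2^{\Theta(m)}$ |

*Table 1.* Lower bounds on $M\cdot\mathbb S^*$ for exact computation.

Davis et al. (2021) found that the sensitivity of a feedforward linear network equals its depth. The same holds under Definition 2, and no implementation within Definition 1 lowers $\mathbb S^*$ without using more multiplications.

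**Corollary 1** (Feedforward). *Let the $X_j$ be $n\times n$ matrices. Among networks with $\mathbb S^*<\infty$, the minimum of $M\cdot\mathbb S^*$ is exactly $N^2n^2$ for the map $(X_1,\dots,X_N,x)\mapsto X_N\cdots X_1x$. It is exactly $(m-1)^2n^3$ for the product $X_1\cdots X_m$.*

### 3.2. Approximation at One Scale

We now fix one input distribution and allow the operands to coincide. The input is a standard Gaussian vector $x$, and every entry of every operand is a coordinate of $x$. Distinct entries of one operand are distinct coordinates, but different operands may overlap.

The Wick product $:\!\prod_jx_j^{\mu_j}\!:$ is $\prod_j\mathrm{He}_{\mu_j}(x_j)$, where $\mathrm{He}_\mu$ is the monic Hermite polynomial. For a nonempty set $Z$ of assignments, let $\Psi_Z$ be the contraction restricted to $z\in Z$, with each monomial replaced by its Wick product. If the operands are disjoint and $Z$ contains all assignments, then $\Psi_Z=f$.

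**Theorem 2** (One scale). *Every polynomial network of degree at most $D\ge1$ with nonzero output satisfies*

$$M\cdot\mathbb S\ \ge\ \frac{\rho(\hat f,\Psi_Z)^2}{(15D^2)^{2m}}\cdot\frac{|Z|}{n(I)}\cdot W.$$

Relative error at most $\varepsilon<1$ implies $\rho^2\ge1-\varepsilon^2$, so the bound applies even to crude approximations.

### 3.3. Graph Functions

Let $X$ be an $n\times n$ standard Gaussian matrix, viewed as a weighted directed graph. A *pattern* $H$ is a nonempty directed multigraph without isolated vertices, with loops allowed. Its treewidth is that of the underlying simple graph. Define

$$\Psi_H=\sum_{z:V(H)\to[n]\text{ injective}}\ :\!\prod_{(u,w)\in E(H)}X[z_u,z_w]\!:\,,\qquad \chi_H=\frac{\Psi_H}{\|\Psi_H\|}.$$

Take one pattern from each isomorphism class with at most $n$ vertices. The resulting $\chi_H$, together with the constant 1, form an orthonormal basis of the polynomials that are invariant under relabeling of vertices.

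**Theorem 3** (Treewidth hierarchy). *Fix an integer $k\ge2$ and real coefficients $c_H$ for finitely many non-isomorphic patterns. Put*

$$f_n=\sum_Hc_H\chi_H,\qquad \tau_k=\sum_{\mathrm{tw}(H)\ge k}c_H^2 .$$

1. *Fix $\eta>0$. If polynomial networks $\hat f_n$ have degree $n^{o(1)}$ and $M\cdot\mathbb S\le n^{k+1-\eta}$, then $\liminf_n\|\hat f_n-f_n\|^2\ge\tau_k$.*
2. *For every $\varepsilon>0$ there are polynomial networks of bounded degree with $M=O(n^k)$, $\mathbb S=O(1)$ and $\|\hat f_n-f_n\|^2\le\tau_k+\varepsilon$ for all large $n$.*

Within this class, the best achievable error is therefore a step function of the exponent of the budget. It can change only at integers.

## 4. Discussion

The factor of sensitivity cannot be removed from these bounds, since Strassen's algorithm has $M=O(n^{2.81})$ while $W=n^3$. Duplicating units shows that Theorem 1 is tight up to a factor $O(m^2)$ for every budget $M\ge(m-1)W$. We do not know the optimal sensitivity when $M$ is far below $W$.

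The hypotheses matter. Theorem 1 uses analyticity at the origin and stability at small scales. It does not cover ReLU units, pivoting, or normalization without a regularizer. The loss in Theorem 2 makes it an asymptotic statement.

Sensitivity is a first-order quantity, and it can be offset by carrying about $\frac12\log_2\mathbb S$ more bits. The results therefore do not bound Boolean complexity. They concern what a network can represent stably, and make no claim about training dynamics.

## A. Related Work

**Sensitivity** Davis et al. (2021), building on the amplification effect of Liu et al. (2020), perturb the trainable weights of a given architecture at initialization. We use their relative normalization and gradient formula, perturb each nonlinear operation, and optimize over architectures.

**Speed and Numerical Stability** Miller (1975) showed that a strong form of stability forces cubic cost for matrix multiplication. Demmel et al. (2007) showed that fast algorithms can have polynomial normwise error. A recent preprint bounds the exponent of matrix multiplication by $9/4$ (OpenAI, 2026).

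The closest work on stability is that of Dai & Lim (2022), who relate the accuracy of bilinear algorithms to the tensor nuclear norm. Derksen (2016) computed this norm for matrix multiplication. Their results and Cauchy–Schwarz give Theorem 1 for bilinear algorithms for a product of two matrices. With more operands, the network chooses which intermediate quantities to form, and treewidth enters through that choice.

**Treewidth Lower Bounds** The upper bound in Theorem 1 is the standard elimination algorithm (see Markov & Shi, 2008). Marx (2010) proved that its exponent is optimal up to a factor logarithmic in the treewidth, assuming the Exponential Time Hypothesis. Unconditional bounds are known for algorithms that are themselves tensor networks (Austrin et al., 2019) and for symmetric circuits (Dawar et al., 2025).

The closest lower bound is the tight monotone bound of Komarath et al. (2022), in the tradition of Jerrum & Snir (1982). Monotone circuits have no cancellation. Theorem 1 allows arbitrary signs and analytic activations, and it implies the monotone bound for distinct operands (Appendix C.5).

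The use of correlation with products resembles the discrepancy method of Chattopadhyay et al. (2021). Extracting homogeneous parts from power series goes back to Strassen (1973), and measuring circuits by partial derivatives to Nisan & Wigderson (1996).

**Transformers and Graph Networks** Alman & Song (2023) give conditional lower bounds for attention. Saha et al. (2026) treat whole Transformers, both conditionally and in terms of the matrix multiplication exponent. Those results need no stability hypothesis and are incomparable with ours.

Homomorphism counts of bounded treewidth characterize the Weisfeiler–Leman hierarchy (Dvořák, 2010; Dell et al., 2018), the usual measure of equivariant graph networks (Maron et al., 2019). Curticapean et al. (2017) showed that a linear combination of homomorphism counts is as hard as its hardest term. Theorem 3 is an approximate, average-case analogue, with stability as the restriction on the network.

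## B. Sensitivity Proofs

This section proves Theorems 1 and 2. For an assignment $z$ and a set $J\subseteq E$, let $\partial_J^z$ denote the mixed derivative with respect to the entries $X_e[z]$, $e\in J$.

A *split* $\pi$ consists of $l\ge2$ disjoint nonempty sets $J_1,\dots,J_l\subseteq E$. Its remainder is $J_0=E\setminus(J_1\cup\dots\cup J_l)$. Its *groups* are $J_1,\dots,J_l$ and $J_0\cup\{0\}$. An index *occurs* in a group if it lies in $I_e$ for some $e$ in that group. The *bag* $B(\pi)$ is the set of indices that occur in at least two groups.

A *potential* is a function $\theta:2^E\to\mathbb R$ that vanishes on sets of size at most one. Its *defect* on a split is

$$\Delta(\pi)=\theta(J_1\cup\dots\cup J_l)-\sum_{j=1}^l\theta(J_j).$$

### B.1. Three Lemmas

For a multiplication $v$, let $\pi$ range over ordered splits with $l=2$. For an activation $v$, let $\pi$ range over all unordered splits. In the two cases, respectively, define

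$$\Gamma^z_{v,\pi}=\partial^z_{J_0}h_v[z]\cdot\partial^z_{J_1}a_v\cdot\partial^z_{J_2}b_v,\qquad
\Gamma^z_{v,\pi}=\partial^z_{J_0}h_v[z]\cdot\phi_v^{(l)}(a_v)\prod_{j=1}^l\partial^z_{J_j}a_v .$$

**Lemma 1** (Unit decomposition). *For every network, potential and assignment, at every input,*

$$\theta(E)\,\partial_E^z\hat f[z]=\sum_v\sum_\pi\Delta(\pi)\,\Gamma^z_{v,\pi}.\tag{1}$$

*Proof.* Fix the input and $z$. Work in the ring $\mathbb R[\xi_1,\dots,\xi_m]/(\xi_1^2,\dots,\xi_m^2)$, and write $\xi^J=\prod_{e\in J}\xi_e$. The *jet* of a smooth function $g$ is $\mathbf g=\sum_J(\partial^z_Jg)\xi^J$. By the Leibniz rule, taking jets is a ring homomorphism.

Let $\Omega$ be the linear map that multiplies $\xi^J$ by $\theta(J)$. It annihilates the jet of every affine function of the inputs. According to the type of $v$, set

$$\epsilon_v=\Omega\mathbf g_v-\mathbf b_v\,\Omega\mathbf a_v-\mathbf a_v\,\Omega\mathbf b_v
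\qquad\text{or}\qquad
\epsilon_v=\Omega\mathbf g_v-\phi_v'(\mathbf a_v)\,\Omega\mathbf a_v,$$

where $\phi_v'(\mathbf a_v)$ is the jet of $\phi_v'(a_v)$.

Let $L$ be the strictly triangular matrix of derivatives of each unit with respect to the units it reads directly. Let $O$ be the matrix of output weights. The $h_v$ are the columns of $O\sum_{j\ge0}L^j$. The definition of $\epsilon$ says that $\Omega\mathbf g=\mathbf L\,\Omega\mathbf g+\epsilon$. Therefore

$$\Omega\hat{\mathbf f}=O\,\Omega\mathbf g=\sum_v\mathbf h_v\,\epsilon_v .$$

For a multiplication, the coefficient of $\xi^J$ in $\epsilon_v$ is

$$\sum_{J_1\sqcup J_2=J}\big(\theta(J)-\theta(J_1)-\theta(J_2)\big)\,\partial^z_{J_1}a_v\,\partial^z_{J_2}b_v .$$

For an activation, Faà di Bruno's formula gives a sum over partitions of $J$:

$$\sum_{\{J_1,\dots,J_l\}}\Big(\theta(J)-\sum_j\theta(J_j)\Big)\,\phi_v^{(l)}(a_v)\prod_j\partial^z_{J_j}a_v .$$

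In both sums, terms with fewer than two nonempty parts vanish. Taking the coefficient of $\xi^E$ in output coordinate $z$ gives (1). □

The next lemma is a form of the generalized Hölder inequality (Finner, 1992).

**Lemma 2** (Product rule). *Fix a split $\pi$. For each group, let $A_j$ be an array indexed by the indices that occur in that group. Then*

$$\sum_z\prod_{j=0}^l|A_j[z]|\le\sqrt{\frac{n(I)}{n(B(\pi))}}\ \prod_{j=0}^l\|A_j\|_2 .$$

*Proof.* Sum over one index $i$ at a time, and replace each array that depends on $i$ by its $\ell^2$ norm along $i$. If at least two arrays depend on $i$, the result is an upper bound, by Cauchy–Schwarz for two of them and $\|\cdot\|_\infty\le\|\cdot\|_2$ for the others. If only one array depends on $i$, the replacement costs a factor $\sqrt{n_i}$. The second case occurs exactly when $i\notin B(\pi)$. □

We now choose the potential. Two vertex sets *touch* if they intersect or are joined by an edge. We use the following theorem of Seymour & Thomas (1993).

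> A graph of treewidth at least $k-1$ has a *haven of order $k$*. This is a map $\beta$ that assigns to each set $Y$ of fewer than $k$ vertices a component $\beta(Y)$ of the graph with $Y$ deleted, such that any two of the sets $\beta(Y)$ touch.

**Lemma 3** (Haven potential). *There is a potential with $\theta(E)=1$ such that $|\Delta(\pi)|\le1$ for every split, and $\Delta(\pi)=0$ whenever $n(B(\pi))<W$.*

*Proof.* If $W=1$, take the indicator of $J=E$. Otherwise, call a set $Y$ of shared indices *light* if $n(Y)<W$.

- **A weighted haven.** Put $\ell_i=\lceil K\log n_i\rceil$ and $k=\lceil K\log W\rceil$. For $K$ large enough, $Y$ is light exactly when $\sum_{i\in Y}\ell_i<k$. Form $G'$ by replacing each vertex $i$ of $G$ with a clique of $\ell_i$ copies, and joining all copies of adjacent vertices.

  Given a tree decomposition of $G'$, keep $i$ in the bags that contain all of its copies. Cliques lie in bags and intersections of subtrees are subtrees, so this is a tree decomposition of $G$. One of its bags is not light. Hence $G'$ has treewidth at least $k-1$, and it has a haven of order $k$.

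  Apply this haven to the set of all copies of a light set $Y$. This selects a component $\beta(Y)$ of $G-Y$, and any two selected components touch.

- **The potential.** For $J\subseteq E$, let $\delta(J)$ be the set of indices that occur both in $J$ and in $(E\cup\{0\})\setminus J$. Each vertex of $G-\delta(J)$ occurs on only one of these two sides, and adjacent vertices are on the same side.

  If $\delta(J)$ is light, set $\theta(J)=1$ when $\beta(\delta(J))$ is on the side of $J$, and $\theta(J)=0$ otherwise. If $\delta(J)$ is not light, set $\theta(J)=1$ for $J=E$ and $\theta(J)=0$ otherwise.

  A shared index lies in at least two of the sets $I_e$, so $\theta(J)=0$ for $|J|\le1$. Every index occurs in $E$, so $\theta(E)=1$.

- **All splits.** The sets $J_1,\dots,J_l$ are proper subsets of $E$. Suppose two of them, $J$ and $J'$, had potential 1. Then $\beta(\delta(J))$ would consist of indices occurring only in $J$, and $\beta(\delta(J'))$ of indices occurring only in $J'$. Such sets cannot touch. So at most one part has potential 1, and $|\Delta(\pi)|\le1$.

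- **Light splits.** Suppose $B=B(\pi)$ is light. Each vertex of $G-B$ occurs in exactly one group, and adjacent vertices occur in the same group. So $\beta(B)$ belongs to a single group.

  Let $J$ be one of $J_1,\dots,J_l$, or their union. Then $\delta(J)\subseteq B$, so $\delta(J)$ is light. The sets $\beta(\delta(J))$ and $\beta(B)$ avoid $\delta(J)$ and touch, so they are on the same side. Thus $\theta(J)=1$ exactly when $J$ contains the group of $\beta(B)$. This gives $\Delta(\pi)=0$. □

### B.2. Stability at Every Scale

**Proposition 1** (General potentials). *Assume the hypotheses of Theorem 1(1). For any potential, let $\kappa$ be the maximum of $|\Delta(\pi)|/\sqrt{n(B(\pi))}$ over splits with $l=2$. Then*

$$|\theta(E)\,\rho(\hat f,f)|\le\kappa\sqrt{M\,\mathbb S^*}.$$

*Proof.* Choose positive numbers $\omega_1,\dots,\omega_m$ that are linearly independent over $\mathbb Q$, and write $\omega(J)=\sum_{e\in J}\omega_e$. Give each entry of $X_e$ the weight $\omega_e$, and give a monomial the sum of the weights of its factors.

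For an analytic scalar or vector function $g$, let $o(g)$ be the least weight in its Taylor series at the origin, with $o(0)=\infty$. Let $g^\circ$ be the sum of the terms of that weight. By the choice of weights, $g^\circ$ is homogeneous in each operand separately. Under multiplication by a scalar function, the orders $o$ add and the leading forms multiply.

Scale $X_e$ by $s^{\omega_e}$ and let $s\to0$. For nonzero $g$, the scaled value of $g$ divided by $s^{o(g)}$ converges pointwise to $g^\circ$. The output $\hat f$ scales exactly by $s^{\omega(E)}$. Since $\mathbb S^*<\infty$, Fatou's lemma gives

$$o(F_v)\ge\omega(E)\ \text{ for all }v,\qquad \sum_{v:\ o(F_v)=\omega(E)}\|F_v^\circ\|^2\le\mathbb S^*\|\hat f\|^2.\tag{2}$$

Now evaluate (1) at the origin. Note that $\partial_J^zg(0)\ne0$ implies $o(g)\le\omega(J)$.

- **Activations.** Suppose $\Gamma^z_{v,\pi}(0)\ne0$. Let $\tilde a=a_v-a_v(0)$, and let $\nu\ge0$ be the order of vanishing of $\phi_v$ at $a_v(0)$. Then $o(g_v)=\nu\,o(\tilde a)$ and $l\ge\nu$. Also $\omega(J_j)\ge o(\tilde a)$ for $1\le j\le l$. One of these inequalities is strict, because $\omega(J_1)\ne\omega(J_2)$. Hence
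$$o(F_v)\le l\,o(\tilde a)+\omega(J_0)<\omega(E),$$
which contradicts (2). So activations contribute nothing.

- **Multiplications.** Suppose $\Gamma^z_{v,\pi}(0)\ne0$ for some $z$. Then $o(a_v)\le\omega(J_1)$, $o(b_v)\le\omega(J_2)$ and $o(h_v)\le\omega(J_0)$. By (2), all three are equalities. Distinct subsets of $E$ have distinct weights, so at most one split contributes for each $v$.

  The forms $a_v^\circ,b_v^\circ,h_v^\circ$ are multilinear in the disjoint sets of operands $J_1,J_2,J_0$. By independence,
$$\|a_v^\circ\|\,\|b_v^\circ\|\,\|h_v^\circ\|=\|F_v^\circ\|.$$
  The three factors of $\Gamma^z_{v,\pi}(0)$ are coefficients of these forms. Distinct values of the indices in a group select distinct coefficients, and multilinear monomials are orthonormal. Lemma 2 therefore gives
$$|\Delta(\pi)|\sum_z|\Gamma^z_{v,\pi}(0)|\le\kappa\sqrt{n(I)}\,\|F_v^\circ\|.$$

Orthonormality also gives $\sum_z\partial_E^z\hat f[z](0)=\langle\hat f,f\rangle$ and $\|f\|^2=n(I)$. Sum (1) over $z$, and apply Cauchy–Schwarz and (2) to the at most $M$ contributing units. This yields

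$$|\theta(E)\langle\hat f,f\rangle|\le\kappa\,\|f\|\sqrt{M\,\mathbb S^*}\,\|\hat f\|.\qquad\square$$

*Proof of Theorem 1.* The potential of Lemma 3 has $\theta(E)=1$ and $\kappa\le W^{-1/2}$. Proposition 1 then gives the first part.

For the second part, first sum each operand over its unshared indices, which is a linear operation. Take an optimal tree decomposition and root it at a bag containing $I_0$. Assign each operand to a bag containing its remaining indices.

Process the bags from the leaves upward. At each bag, take the operands assigned to it and the tensors received from its children, and multiply them entrywise, two at a time. Sum the result over those of its indices that are absent from the parent bag, and pass it up. At the root, sum over the indices outside $I_0$.

An index is summed only after all operands containing it have been merged, so the result is $f$. There are $m-1$ entrywise products, and each uses at most $W$ multiplications.

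Within one entrywise product, the units correspond to assignments of the indices involved. The response of a unit is the sum of the terms of $f$ that extend its assignment. These responses are orthogonal and sum to $f$. Each of the $m-1$ products therefore contributes exactly 1 to the sensitivity, at every scale. □

### B.3. Approximation at One Scale

At a single scale, we need to control the derivatives of the factors of $F_v$ by $F_v$ itself.

**Lemma 4** (Differentiating one factor). *If $a,c$ are real polynomials with $\deg(ac)\le D$, where $D\ge1$, then*

$$\mathbb E\big[\|\nabla a\|_2^2\,c^2\big]\le25D^4\,\mathbb E\big[a^2c^2\big].$$

*Proof.* Assume $ac\ne0$. We use the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986). For independent standard Gaussian vectors $x,y$, put $x_\vartheta=x\cos\vartheta+y\sin\vartheta$. The pair $(x_\vartheta,dx_\vartheta/d\vartheta)$ has the law of $(x,y)$.

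Let $A(\vartheta)=a(x_\vartheta)$ and $C(\vartheta)=c(x_\vartheta)$. It suffices to prove $\|A'C\|_\circ\le5D^2\|AC\|_\circ$ for fixed $x,y$, where $\|\cdot\|_\circ$ is the $L^2$ norm on the circle. We may assume that $A$ and $C$ are nonzero.

Write $\zeta=e^{i\vartheta}$, $A=\zeta^{-\deg a}P(\zeta)$ and $C=\zeta^{-\deg c}Q(\zeta)$. The polynomial $R=PQ$ has degree at most $2D$. On the circle, $|A'C|\le|P'Q|+D|R|$. Moreover,

$$P'Q=\sum_\lambda\frac{R}{\zeta-\lambda},$$

where $\lambda$ runs over the at most $2D$ roots of $P$, with multiplicity.

If $|\lambda|\le1$, the quotient $R/(\zeta-\lambda)$ is the part of $\sum_{j=1}^{2D}\lambda^{j-1}\zeta^{-j}R$ with nonnegative exponents. If $|\lambda|>1$, it is the part of $-\sum_{j=0}^{2D-1}\lambda^{-j-1}\zeta^jR$ with exponents below $2D$. In both cases its norm is at most $2D\|R\|_\circ$. Hence

$$\|A'C\|_\circ\le(4D^2+D)\|R\|_\circ\le5D^2\|AC\|_\circ.\qquad\square$$

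*Proof of Theorem 2.* Gaussian integration by parts gives

$$\langle\hat f,\Psi_Z\rangle=\mathbb E\sum_{z\in Z}\partial_E^z\hat f[z].$$

Apply (1) with the potential of Lemma 3. Let $\nabla^rg$ be the full tensor of $r$-th derivatives of $g$, including the output index if $g$ is a vector. Distinct values of the indices in a group select distinct entries of the corresponding derivative tensor. Lemma 2 therefore gives

$$|\langle\hat f,\Psi_Z\rangle|\le\sqrt{\frac{n(I)}W}\ \sum_v\sum_\pi\mathbb E\Big[\|\nabla^{|J_1|}a_v\|_2\,\|\nabla^{|J_2|}b_v\|_2\,\|\nabla^{|J_0|}h_v\|_2\Big].\tag{3}$$

Inserting a constant gain after a unit does not change the formal degree. Differentiating in that gain shows that each coordinate of $F_v=a_vb_vh_v$ has degree at most $D$.

Expand the square of the product in (3) as a sum over tensor entries, and apply Lemma 4 once for each of the $m$ derivatives. The second moment of the product is at most $(25D^4)^m\|F_v\|^2$. There are at most $3^m$ splits, so

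$$|\langle\hat f,\Psi_Z\rangle|\le(15D^2)^m\sqrt{\frac{n(I)}W}\sum_v\|F_v\|\le(15D^2)^m\sqrt{\frac{n(I)}W}\sqrt{M\,\mathbb S}\,\|\hat f\|.$$

Any two Wick monomials are equal or orthogonal, and each has norm at least 1. Hence $\|\Psi_Z\|^2\ge|Z|$, and the theorem follows. □

## C. Sensitivity Derivations

### C.1. Feedforward

We prove Corollary 1. Take $\theta(J)=\max(|J|-1,0)$. Every split with $l=2$ has defect 1.

For $X_N\cdots X_1x$, the $N+1$ operands and the output form a line, with one index between each pair of neighbors. Dividing the line into three nonempty groups puts at least two indices in the bag. So $\kappa\le1/n$ and $\theta(E)=N$, and Proposition 1 gives $M\mathbb S^*\ge N^2n^2$. The ordinary forward pass has $M=Nn^2$ and $\mathbb S^*=N$, by the calculation in the proof of Theorem 1.

For $X_1\cdots X_m$, the operands and the output form a cycle, so every bag has at least three indices. This gives $M\mathbb S^*\ge(m-1)^2n^3$. Repeated schoolbook multiplication attains the bound. □

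### C.2. Attention

Multilinear attention of degree $p$ has output

$$\sum_{j=1}^TV[j,c]\prod_{r=1}^p\sum_{a_r=1}^dQ_r[i,a_r]\,K_r[j,a_r],\qquad i\le T,\ c\le d.$$

Its index graph is complete bipartite, with sides $\{i,j\}$ and $\{c,a_1,\dots,a_p\}$.

Given a tree decomposition, join any two indices that share a bag. The resulting graph is chordal. If it joins $i$ and $j$, then $\{i,j,c\}$ lies in a bag, which costs $T^2d$. Otherwise it joins every pair on the other side, since it has no induced 4-cycle. That side and $i$ then lie in a bag, which costs $Td^{p+1}$.

Both costs are attained, so $W=Td\min(T,d^p)$. The two cases are the familiar quadratic and feature-map evaluations.

### C.3. Cliques and Expanders

Take a graph of minimum degree at least two. Place an index of range $n$ on each vertex and a matrix on each edge. The index graph is the graph itself.

The $k$-clique gives $W=n^k$. Cubic expanders have treewidth linear in their size (Grohe & Marx, 2009), so $n=2$ gives $W=2^{\Theta(m)}$. This last contraction has only $4m$ input variables.

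### C.4. Graph Functions

We prove Theorem 3.

**Lower bound** We may pass to a subsequence on which the error converges to its lower limit and is bounded. Then $\|\hat f_n\|$ is bounded too.

Let $\mathrm{tw}(H)\ge k$. Regard each edge of $H$ as an operand, equal to $X$ or, for a loop, to its diagonal. The index graph is obtained from $H$ by deleting the vertices that lie in only one edge. This does not change a treewidth of at least 2, so $W\ge n^{k+1}$.

Take $Z$ to be the injective assignments, so that $\Psi_Z=\Psi_H$ and $|Z|/n(I)\to1$. Theorem 2 gives $\langle\hat f_n,\chi_H\rangle^2\le n^{-\eta+o(1)}$. By Bessel's inequality,

$$\|\hat f_n-f_n\|^2\ge\sum_{\mathrm{tw}(H)\ge k}\big(\langle\hat f_n,\chi_H\rangle-c_H\big)^2\longrightarrow\tau_k .$$

**Upper bound** We use color coding (Alon et al., 1995). Let $\mathrm{tw}(H)<k$ and $q=|V(H)|$. For a uniformly random coloring $\sigma:[n]\to V(H)$, let $\Psi_{H,\sigma}$ keep the terms of $\Psi_H$ that satisfy $\sigma(z_u)=u$ for all $u$. Then

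$$\mathbb E_\sigma\big[q^q\Psi_{H,\sigma}\big]=\Psi_H,\qquad\|\Psi_{H,\sigma}\|\le\|\Psi_H\|.$$

So there are $R$ colorings for which the average of $q^q\Psi_{H,\sigma}$ is within squared distance $q^{2q}\|\Psi_H\|^2/R$ of $\Psi_H$.

Each $\Psi_{H,\sigma}$ is a contraction with one operand for each ordered pair $(u,w)$ of multiplicity $\mu\ge1$. That operand is the block $Y=\mathrm{He}_\mu(X)$, taken entrywise, between the two color classes. For $u=w$ we take its diagonal. The blocks use disjoint entries of $X$, so all their entries are independent and centered.

Computing the blocks from powers of the entries takes $O(n^2)$ multiplications. The algorithm in the proof of Theorem 1 takes $O(n^k)$ more. If there is only one block, this second stage is linear. The degree is bounded.

Each entrywise product in the contraction has total squared response $\|\Psi_{H,\sigma}\|^2$. A unit computing a power of $X_{ij}$ has response $P(X_{ij})\,\partial\Psi_{H,\sigma}/\partial Y_{ij}$, where $P$ is one of finitely many fixed polynomials. The two factors are independent, and within a block

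$$\sum_{ij}\big\|\partial\Psi_{H,\sigma}/\partial Y_{ij}\big\|^2=\|\Psi_{H,\sigma}\|^2/\mu!.$$

So the total squared response is $O(\|\Psi_H\|^2)$.

Combine the averages with coefficients $c_H/\|\Psi_H\|$. For a large enough constant $R$, the output is within any prescribed distance of $\sum_{\mathrm{tw}(H)<k}c_H\chi_H$, and $\sum_v\|F_v\|^2=O(1)$. If this sum is nonzero, the output norm is bounded below, so $\mathbb S=O(1)$. If it is zero, use a small constant output with no units. In both cases the squared error can be made at most $\tau_k+\varepsilon$. □

### C.5. Monotone Networks

Suppose a polynomial network with nonnegative weights and constants computes $f$. Delete the units with zero response. Nothing cancels, so each remaining $a_v$ and $b_v$ is homogeneous in every operand. Absorb multiplications by constants into the weights.

Every term in the full expansion of the output now uses exactly $m-1$ distinct units. Hence $0\le F_v\le f$ coefficientwise, and $\sum_vF_v=(m-1)f$. It follows that

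$$\sum_v\|F_v\|^2\le\sum_v\langle F_v,f\rangle=(m-1)\|f\|^2.$$

The responses are multilinear, so $\mathbb S^*\le m-1$. Theorem 1 then gives the monotone bound $M\ge W/(m-1)$.
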